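# Best-Arm Identification with Knapsacks: Minimax Regret for Any Number of Treatments and Resources

Claude

*Autonomous unpublished manuscript*

## Abstract

A decision maker (DM) must select one of $K$ treatments after a sequential experiment that draws on $D$ limited resources. We determine her minimax regret for every consumption matrix, every vector of capacities and every profile of variances, up to a factor $O(\log\log D)$. The answer is a Gaussian width: the uniform estimation error of a designer who sees the noise before she allocates the resources. A simple index policy achieves regret of this order. The lower bound holds against all adaptive policies and uses a prior with at most $2K$ support points. We also show that the width does not determine minimax regret up to a constant, and that our approximation factor is nearly attained. The results yield the value of adaptive sampling and extend to adaptive stopping.

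## 1 Introduction

Which features of a system of resource constraints make it hard to find the best treatment? Vemulapati studies this question for two treatments, under the name best-arm identification with knapsacks (BAIwK). There a fixed allocation is minimax optimal, and only the constraints that bind at that allocation matter. The case of three or more treatments is left open.

Neither property survives with many treatments. A trial may face a total budget, a limited supply of each drug, and shared facilities that each serve their own group of treatments. An adaptive experiment spends more on treatments that look good, and many look good by chance. The resource that runs out is the one on which these false leads happen to concentrate. Regret therefore depends on how many different ways there are to run out.

Let $B$ be the load on the most heavily used resource when all means are estimated with unit precision. Standard arguments place minimax regret between constant multiples of $\sqrt B$ and $\sqrt{B\log K}$, and both extremes occur. We locate every knapsack system in this range, with no structural assumption on its constraints. Our contributions are as follows.

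1. **A formula for minimax regret.** Up to a factor $\kappa=O(\log\log D)$, it equals the Gaussian width of the constraints. It also equals, up to the same factor, an entropy expression that can be read off the consumption matrix.
2. **A policy.** The DM follows an optimistic index until some resource runs out. She then draws a treatment at random according to its share of that resource.
3. **A limit on such formulas.** There are systems in which minimax regret is smaller than the width by a factor of order at least $\kappa/\log\kappa$, with $\kappa\to\infty$.

For an illustration, take unit variances and any $D$ distinct groups of treatments, the largest of size $k$. Allow total attention $T$ within each group. Then squared minimax regret is $(k+\log D)/T$ up to a factor $O(\log\log K)$, however the groups overlap.

These results concern the order of minimax regret. We do not find an exact saddle point, and we do not optimize the constants in the lower bounds.

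### 1.1 Outline

Section 2 reviews earlier work and Section 3 describes the model. Section 4 states the results for fixed capacities. Section 5 treats adaptive stopping. Complete proofs are in Appendices A to C.

## 2 Related literature

**Exact policies.** Building on Wald (1947), Adusumilli (2024) solves the two-treatment minimax problem with adaptive sampling and stopping. Vemulapati introduces unequal costs and knapsacks into that framework, and we use this model. Liang et al. (2022) solve a related attention problem under Gaussian priors.

**One budget.** With $T$ equally costly observations, minimax regret has order $\sqrt{K/T}$ (Audibert and Bubeck 2009, Bubeck et al. 2011). The corresponding sample complexity is due to Even-Dar et al. (2006) and Mannor and Tsitsiklis (2004). Zhou and Tian (2022) allow unequal variances, which after rescaling is our case $D=1$. Kanarios et al. (2024) study one cost function at fixed confidence.

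**Several resources.** The closest results for many treatments are those of Li and Cheung (2024, 2026). They bound the probability of misidentification in terms of the gaps between means and the single worst resource. Their lower bounds use instances in which all resources rank the treatments in the same order, and their upper and lower exponents differ by a factor of order $\log K$. They allow unknown, random consumption, which we do not. Our lower bound applies to each consumption matrix separately and captures the joint effect of the resources.

**Gaussian widths.** Widths appear in the analysis of linear bandits by Katz-Samuels et al. (2020), with the design chosen outside the expectation. Maiti et al. (2026) study the value of adaptivity in that model. In our width the design is chosen inside the expectation. Our entropy integral is of the type introduced by Dudley (1967).

**Techniques.** Our index is a form of optimistic initialization (Sutton and Barto 2018). It amounts to running one-sided sequential tests, as in Malloy et al. (2013), against a falling threshold. Our implementation rule modifies the empirical distribution of plays of Bubeck et al. (2011). In the lower bound, changing measure on an initial segment of one signal is in the spirit of Simchowitz et al. (2017). Hiding a set in noise is familiar from combinatorial testing (Addario-Berry et al. 2010), and our sequential coupling resembles posterior matching (Shayevitz and Feder 2011).

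## 3 Setup

### 3.1 The experiment

There are $K\ge2$ treatments, or *arms*, and $D\ge1$ resources. Attention $q_a$ to arm $a$ reveals, up to time $q_a$, a Brownian motion with unknown drift $\mu_a$ and known variance $\sigma_a^2>0$. The signals are independent. The experiment must satisfy $\mathrm Aq\le\boldsymbol\rho$ almost surely, where $\mathrm A\in\mathbb R_{\ge0}^{D\times K}$ has no zero column and all capacities $\rho_d$ are positive.

**Time change.** We measure attention by the *precision* $s_a=q_a/\sigma_a^2$. The rescaled signals are

$$X_a(s)=\mu_as+W_a(s),$$

with independent standard Brownian motions $W_a$. Put

$$c_{da}=\frac{\mathrm A_{da}\sigma_a^2}{\rho_d},\qquad N(s)=\max_{d\in[D]}\sum_{a}c_{da}s_a .$$

The constraints become $N(s)\le1$. More generally, a policy has *budget* $\beta$ if $N(s)\le\beta$ almost surely under every $\boldsymbol\mu$.

**Policies.** The DM raises the precisions continuously from zero, using past observations and independent randomization. She stops at a vector $s$ and implements an arm $\delta$. Let $\mathcal G_a(t)$ be generated by $X_a$ on $[0,t]$, all the other signals, and the randomization. Our lower bounds use non-anticipation through the fact that

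$$\{s_a\le t\}\ \text{ and }\ \{s_a\le t,\ \delta=a\}\ \text{ belong to }\mathcal G_a(t). \tag{1}$$

**Minimax regret.** Write $\mu^*=\max_a\mu_a$. The object of interest is

$$R^*=\inf\ \sup_{\boldsymbol\mu\in\mathbb R^K}\mathbb E_{\boldsymbol\mu}[\mu^*-\mu_\delta],$$

where the infimum is over policies with budget 1. By Brownian scaling, budget $\beta$ gives minimax regret $R^*/\sqrt\beta$.

Throughout, $C$ is a universal constant that may change from line to line, and $\asymp$ means equality up to such constants. Logarithms are natural.

### 3.2 Measures of scarcity

The *bottleneck load* is $B=N(1,\dots,1)$. For independent standard normal variables $g_a$, the *Gaussian width* is

$$G=\mathbb E\sqrt{N(g_1^2,\dots,g_K^2)}=\mathbb E\ \min_{s:\,N(s)\le1}\ \max_a\frac{|g_a|}{\sqrt{s_a}} . \tag{2}$$

The second equality holds because all the errors $|g_a|/\sqrt{s_a}$ are at most $x$ exactly when $s_a\ge g_a^2/x^2$ for every $a$. We also use

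$$\Lambda=\mathbb E\,N(\xi_1,\dots,\xi_K),$$

where the $\xi_a$ are independent exponential variables of mean one.

For $w>0$, let $H_d(w)=\{a:c_{da}\ge w\}$, and let $M(w)$ be the number of distinct sets among $H_1(w),\dots,H_D(w)$. The *entropy* of the system is

$$I=\int_0^\infty\log M(w)\,\mathrm dw .$$

This is a finite sum, computable in time polynomial in $K$ and $D$.

**Lemma 1.** *$B\le\Lambda\le2(B+I)$ and $G^2/2\le\Lambda\le3G^2$.*

Finally, define

$$\ell(x)=\log\log(16x),\qquad \kappa=\sqrt{\ell(D)\,\ell(\min\{K,D\})}\ \le\ \ell(D).$$

## 4 Near-minimax policy – BAIwK

**General approach.** Fix a bonus $b>0$, a budget $\beta$, and a step $\eta$ with $0<\eta B<\beta$. The *index policy* is as follows.

1. Select an arm with the largest index $(X_a(s_a)+b)/s_a$. An unsampled arm has index $+\infty$.
2. If raising its precision by $\eta$ keeps $N(s)\le\beta$, do so and return to step 1. Otherwise stop, and let $d$ be a resource that this step would overdraw.
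3. Let $u_a$ be the precision that arm $a$ had when it was last selected, counting the final selection. Set $u_a=0$ if it was never selected. Implement arm $a$ with probability

$$p_a=\frac{c_{da}u_a}{\sum_ic_{di}u_i}.$$

No resource is rationed in advance. Apart from the choice of $b$ and $\eta$, the consumption matrix enters only through stopping and implementation.

**Theorem 1.** *For every knapsack system,*

$$\frac{\sqrt{B+I}}{C\kappa}\ \le\ R^*\ \le\ \sqrt{2B}+\sqrt{2\Lambda}\ \le\ 4\sqrt{B+I}.$$

*In particular,*

$$\frac{G}{C\kappa}\ \le\ R^*\ \le\ 5G .$$

*The upper bounds are achieved by the index policy with $\beta=1$ and $b=(2B)^{-1/2}$, as $\eta\to0$.*

Nature needs only a small set of alternatives. Let $e_a$ be the $a$th unit vector. Call a policy *$\varepsilon$-reliable* if, for every $a$,

$$\mathbb P_{\varepsilon e_a}(\delta=a)\ge0.99\qquad\text{and}\qquad\mathbb P_{-\varepsilon e_a}(\delta\ne a)\ge0.99 .$$

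**Theorem 2.** *If an $\varepsilon$-reliable policy has budget $\beta$, then*

$$B+I\le C\kappa^2\varepsilon^2\beta .$$

*Consequently, for a suitable $\varepsilon$, some prior on the $2K$ points $\pm\varepsilon e_a$ gives every policy with budget 1 Bayes regret at least $\sqrt{B+I}/(C\kappa)$. If the nonzero $c_{da}$ lie within a factor $\Gamma$ of one another, then $\kappa^2$ can be replaced by $\log(e\Gamma)\,\ell(\min\{K,D\})$, here and in Theorem 1.*

The factor $\kappa$ disappears when each arm uses few resources.

**Corollary 1.** *Suppose each arm uses at most $r$ resources. Let $w_1\ge\dots\ge w_K$ be the numbers $\max_dc_{da}$ in decreasing order. Then*

$$\frac1C\Big(B+\max_iw_i\log(2i)\Big)\le (R^*)^2\le8\Lambda\le C\Big(B+\max_iw_i\log(2ri)\Big).$$

**Proof sketch of Theorems 1 and 2.** The index of the best arm never falls far below $\mu^*$. An inferior arm can therefore attract attention only through the bonus or through favorable noise. The favorable noise available to an arm over the whole experiment is an exponential variable. Its total weight on any one resource is controlled by $N(\xi)$. If a resource is exhausted nonetheless, the arms that consumed it must be good on average.

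For the lower bound, set all means to zero. A reliable policy must usually keep sampling an arm that looks better than the others. We want to find a set $H_d(w)$ that contains many such arms. The difficulty is that the DM may abandon a small fraction of promising arms, and can choose exactly those that crowd a resource.

We handle this by revealing a uniformly random set $H_d(w)$ through membership questions, asking about the least likely arms first. The questions fall into doubly logarithmically many passes. Within one pass, we couple the answers to the signals so that the arms revealed as members look promising. A variance bound shows that the other signals say almost nothing about whether a given arm is among them. The DM thus cannot abandon these arms selectively, and the entropy revealed in each pass is bounded by her budget.

### 4.1 Discussion

**The value of adaptivity.** Let $R_{\mathrm{fix}}$ be minimax regret when the allocation $s$ must be a deterministic vector.

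**Corollary 2.** $\displaystyle R_{\mathrm{fix}}\asymp\min_{s:\,N(s)\le1}\ \mathbb E\max_a\frac{|g_a|}{\sqrt{s_a}}$.

Compare this with (2). Up to the factor $\kappa$, adaptive sampling moves the minimum inside the expectation. The table gives the resulting orders for unit variances.

| Constraint | $B$ | $G^2$ | $R_{\mathrm{fix}}^2$ |
|---|---|---|---|
| Total attention at most $T$ | $K/T$ | $K/T$ | $K\log K/T$ |
| At most $T$ on each arm | $1/T$ | $\log K/T$ | $\log K/T$ |
| At most $T$ on every $k$ arms | $k/T$ | $k\log(eK/k)/T$ | $k\log K/T$ |

**The approximation factor.** One might expect $R^*\asymp G$ for all systems. This is false.

**Theorem 3.** *There is a sequence of knapsack systems with $\kappa\to\infty$ and*

$$R^*\le C\,\frac{\log\kappa}{\kappa}\,G .$$

In these systems the arms form a hierarchy. After a cheap screening, the DM discards every arm that looks similar to one of its ancestors. This costs little regret, and it prevents false leads from accumulating on one resource. Appendix C gives the construction.

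## 5 Near-minimax policy – Wald problem

Now remove the capacities, let the DM stop when she wishes, and charge her $N(s)$. For $D=1$ this is a linear cost that varies across treatments. For $D>1$ it covers, for example, the completion time of an experiment whose workload falls on several facilities in parallel. The minimax value is

$$V^*=\inf\sup_{\boldsymbol\mu}\mathbb E_{\boldsymbol\mu}[\mu^*-\mu_\delta+N(s)].$$

**Corollary 3.** *$(G/\kappa)^{2/3}/C\le V^*\le CG^{2/3}$. The index policy with budget $G^{2/3}$ achieves the upper bound.*

## 6 Conclusion

The minimax regret of BAIwK is governed by the Gaussian width of the constraints, and one index policy is within a factor $O(\kappa)$ of minimax on every system. Theorem 3 shows that $\kappa$ cannot be replaced by $o(\kappa/\log\kappa)$ in Theorem 1. In that construction $\ell(K)$ is much smaller than $\ell(D)$. We do not know whether the factor $\ell(\min\{K,D\})$ can be removed from $\kappa^2$. Removing it from Lemma 5 below would also give the order of minimax regret, up to universal constants, for every system of equal group caps.

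## References

Addario-Berry, Louigi, Nicolas Broutin, Luc Devroye, and Gábor Lugosi. 2010. "On combinatorial testing problems." *Annals of Statistics* 38 (5).

Adusumilli, Karun. 2024. "How to sample and when to stop sampling: The generalized Wald problem and minimax policies." arXiv:2210.15841.

Audibert, Jean-Yves, and Sébastien Bubeck. 2009. "Minimax policies for adversarial and stochastic bandits." *COLT*.

Bubeck, Sébastien, Rémi Munos, and Gilles Stoltz. 2011. "Pure exploration in finitely-armed and continuous-armed bandits." *Theoretical Computer Science* 412.

Dudley, Richard M. 1967. "The sizes of compact subsets of Hilbert space and continuity of Gaussian processes." *Journal of Functional Analysis* 1.

Even-Dar, Eyal, Shie Mannor, and Yishay Mansour. 2006. "Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems." *JMLR* 7.

Kanarios, Kellen, Qining Zhang, and Lei Ying. 2024. "Cost aware best arm identification." arXiv:2402.16710.

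Katz-Samuels, Julian, Lalit Jain, Zohar Karnin, and Kevin Jamieson. 2020. "An empirical process approach to the union bound: Practical algorithms for combinatorial and linear bandits." *NeurIPS*.

Li, Zitian, and Wang Chi Cheung. 2024. "Best arm identification with resource constraints." *AISTATS*.

Li, Zitian, and Wang Chi Cheung. 2026. "Learning with a budget: Identifying the best arm with resource constraints." arXiv:2602.24146.

Liang, Annie, Xiaosheng Mu, and Vasilis Syrgkanis. 2022. "Dynamically aggregating diverse information." *Econometrica* 90 (1).

Maiti, Arnab, Yunbei Xu, and Kevin Jamieson. 2026. "On the power of adaptivity for ε-best arm identification in linear bandits." arXiv:2605.15663.

Malloy, Matthew L., Gongguo Tang, and Robert D. Nowak. 2013. "The sample complexity of search over multiple populations." arXiv:1209.1380.

Mannor, Shie, and John N. Tsitsiklis. 2004. "The sample complexity of exploration in the multi-armed bandit problem." *JMLR* 5.

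Shayevitz, Ofer, and Meir Feder. 2011. "Optimal feedback communication via posterior matching." *IEEE Transactions on Information Theory* 57 (3).

Simchowitz, Max, Kevin Jamieson, and Benjamin Recht. 2017. "The simulator: Understanding adaptive sampling in the moderate-confidence regime." *COLT*.

Sutton, Richard S., and Andrew G. Barto. 2018. *Reinforcement Learning: An Introduction.* 2nd ed. MIT Press.

Vemulapati, Abhijith. n.d. "Best-arm identification with knapsacks: Minimax policies." Preprint.

Wald, Abraham. 1947. *Sequential Analysis.* Wiley.

Zhou, Ruida, and Chao Tian. 2022. "Approximate top-*m* arm identification with heterogeneous reward variances." *AISTATS*.

## A Comparison of the measures of scarcity

*Proof of Lemma 1.* Jensen's inequality gives $B\le\Lambda$. For each resource,

$$\sum_ac_{da}\xi_a\le2B+\int_0^\infty\sum_{a\in H_d(w)}(\xi_a-2)\,\mathrm dw .$$

Since $\mathbb Ee^{(\xi_a-2)/2}=2/e<1$, each inner sum $S$ has $\mathbb Ee^{S/2}\le1$. By Jensen's inequality, the maximum of $M(w)$ such sums has expectation at most $2\log M(w)$. Hence $\Lambda\le2B+2I$.

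An exponential variable has the law of $(g^2+g'^2)/2$ for independent standard normals $g,g'$. As $N$ is monotone and subadditive,

$$\tfrac12\mathbb EN(g^2)\le\Lambda\le\mathbb EN(g^2).$$

Let $\bar c=\max_{d,a}c_{da}$. The norm $g\mapsto\sqrt{N(g^2)}$ is $\sqrt{\bar c}$-Lipschitz, so the Gaussian Poincaré inequality gives $G^2\le\mathbb EN(g^2)\le G^2+\bar c$. Keeping one coordinate shows that $G^2\ge2\bar c/\pi$. Thus $G^2/2\le\Lambda\le(1+\pi/2)G^2$. $\square$

## B Proofs of results

### B.1 Proof of Theorem 1

**Lemma 2.** *Let $a^*$ be a best arm, fix $\gamma>0$, and define*

$$\xi_a=2\gamma\sup_{s\ge0}\big(W_a(s)-\gamma s\big),\qquad\zeta=\sup_{s>0}\frac{-W_{a^*}(s)-b}{s}.$$

*The $\xi_a$ are independent exponentials of mean one, and $2b\zeta$ is exponential of mean one. The lottery chosen by the index policy satisfies*

$$\sum_ap_a(\mu^*-\mu_a)\le\zeta+\gamma+\frac{bB+N(\xi)/(2\gamma)}{\beta-\eta B}. \tag{3}$$

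*Proof.* For $x,y>0$, a Brownian motion crosses the line $x+ys$ with probability $e^{-2xy}$. This gives the distributional claims.

The policy stops after finitely many steps because every arm uses some resource. The rejected allocation is at most $u_a+\eta$ in each coordinate and overdraws resource $d$. Therefore

$$\sum_ac_{da}u_a>\beta-\eta B>0 .$$

The index of $a^*$ is always at least $\mu^*-\zeta$. At the last selection of arm $a$, its own index was at least as large. So $X_a(u_a)+b\ge(\mu^*-\zeta)u_a$, which also holds when $u_a=0$. It follows that

$$(\mu^*-\mu_a)u_a\le\zeta u_a+b+W_a(u_a)\le(\zeta+\gamma)u_a+b+\frac{\xi_a}{2\gamma}.$$

Multiply by $c_{da}$, sum over $a$, and divide by $\sum_ac_{da}u_a$. $\square$

Take $\beta=1$, $b=(2B)^{-1/2}$ and $\gamma=\sqrt{\Lambda/2}$. For every $\boldsymbol\mu$, the right side of (3) has expectation

$$\Big(\sqrt{B/2}+\sqrt{\Lambda/2}\Big)\Big(1+\frac1{1-\eta B}\Big).$$

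Letting $\eta\to0$ gives $R^*\le\sqrt{2B}+\sqrt{2\Lambda}$.

A policy with maximal regret at most $R$ is $100R$-reliable, so the lower bound follows from Theorem 2. Lemma 1 gives the remaining inequalities. $\square$

*Discrete observations.* The upper bound extends to independent sub-Gaussian rewards with variance proxies $\sigma_a^2$. Use one pull, of precision $\sigma_a^{-2}$, as the step for arm $a$. Ville's inequality bounds the crossing probability by $e^{-2xy}$. If the capacities allow two pulls of every arm, the denominator in (3) can be replaced by $1/2$. The same proof then bounds regret by $\frac32(\sqrt{2B}+\sqrt{2\Lambda})$.

### B.2 Proof of Theorem 2

Brownian scaling turns an $\varepsilon$-reliable policy with budget $\beta$ into a 1-reliable policy with budget $\varepsilon^2\beta$. We therefore fix a 1-reliable policy. In this subsection, $\mathbb P$ and $\mathbb E$ refer to $\boldsymbol\mu=0$, and $\mathbb P_a$ refers to $\boldsymbol\mu=e_a$.

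Let $o_a=\mathbb P(\delta=a)$, so that $\sum_ao_a=1$. On $\mathcal G_a(t)$, the density of $\mathbb P_a$ with respect to $\mathbb P$ is

$$\mathcal L_a(t)=\exp\big(X_a(t)-t/2\big),\qquad\text{with}\qquad\mathbb E\mathcal L_a(t)^2=e^t .$$

We need three lemmas. The first concerns a single arm.

**Lemma 3.** *For every arm $a$ and every $t>0$,*

$$\mathbb Es_a\ge\frac1{17},\qquad\mathbb P_a(s_a\le t)\le0.01+\sqrt{e^to_a}.$$

*Proof.* If $o_a\le1/2$, let $\mathbb Q=\mathbb P_a$ and $E=\{\delta=a\}$. Otherwise let $\mathbb Q$ be the law under $-e_a$ and $E=\{\delta\ne a\}$. In both cases $\mathbb Q(E)\ge0.99$ and $\mathbb P(E)\le1/2$.

By (1), the event $E\cup\{s_a>1/4\}$ lies in $\mathcal G_a(1/4)$. On this $\sigma$-field the relative entropy between $\mathbb P$ and $\mathbb Q$ is $1/8$. By Pinsker's inequality their total variation distance is at most $1/4$. Hence

$$0.99\le\tfrac12+\mathbb P(s_a>1/4)+\tfrac14,$$

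and $\mathbb Es_a\ge0.06>1/17$.

Next, (1) and the Cauchy–Schwarz inequality give

$$\mathbb P_a(s_a\le t,\delta=a)=\mathbb E\big[\mathcal L_a(t)1\{s_a\le t,\delta=a\}\big]\le\sqrt{e^to_a}.$$

Adding $\mathbb P_a(\delta\ne a)\le0.01$ finishes the proof. $\square$

The second lemma is the main step. It concerns a random set generated one arm at a time, each arm having a small conditional probability of inclusion.

**Lemma 4.** *Let $h\ge100$ and $U\subseteq[K]$. Let $(y_a)_{a\in U}$ be binary random variables whose conditional probabilities*

$$\phi_a=\Pr(y_a=1\mid y_i,\ i<a)$$

*are at most $e^{-h}$, and put $Y=\{a:y_a=1\}$. Suppose that the policy satisfies $\sum_{a\in S}s_a\le T$ almost surely for every possible value $S$ of $Y$. Then*

$$\mathbb E|Y|\le\frac{20T}{h}+2e^{-0.8h}+8|U|e^{-1.9h}.$$

*Proof.* View $\phi_a$ as a function of the earlier $y_i$, equal to zero on impossible histories. Put $m_a=\mathbb E\phi_a$, so that $\mathbb E|Y|=\sum_am_a$. Let $t=h/10$ and

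$$Z_a=\frac{\mathcal L_a(t)\,1\{\mathcal L_a(t)\le100e^t\}}{\mathbb P_a(\mathcal L_a(t)\le100e^t)}.$$

The denominator is at least $0.99$ by Markov's inequality. Under $\mathbb P$ the $Z_a$ are independent, with

$$\mathbb EZ_a=1,\qquad\mathbb EZ_a^2\le2e^t,\qquad Z_a\le102e^t\le e^h .$$

*Step 1: coupling.* Let $\mathcal X$ denote all the signals, drawn under $\mathbb P$, together with the policy's randomization. Generate the $y_a$ in increasing order, using fresh uniform variables, so that

$$\Pr(y_a=1\mid\mathcal X,\ y_i,\ i<a)=\phi_aZ_a\le1 .$$

The earlier $y_i$ are independent of $Z_a$, which has mean one. Thus $(y_a)$ has exactly its original law, and the signals still have law $\mathbb P$. In particular $\sum_{a\in Y}s_a\le T$ almost surely.

Let $F_a=\mathbb E[\phi_a\mid\mathcal X]$. This is a function of $(Z_i)_{i<a}$ with mean $m_a$. Since $s$ is determined by $\mathcal X$,

$$\frac Tt\ge\sum_{a\in U}\Pr(a\in Y,\ s_a>t)=\sum_{a\in U}\mathbb E\big[F_aZ_a1\{s_a>t\}\big]. \tag{4}$$

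*Step 2: $F_a$ is nearly constant.* Fix $a$. The martingale decomposition of $\phi_a$ along the binary variables $y_i$ has the form

$$\phi_a-m_a=\sum_{i<a}(y_i-\phi_i)\psi_i,$$

where $\psi_i$ is a function of the variables before $y_i$. Hence

$$\operatorname{Var}\phi_a=\sum_{i<a}\mathbb E[\phi_i(1-\phi_i)\psi_i^2].$$

Taking conditional expectations given $\mathcal X$ in the decomposition gives

$$F_a-m_a=\sum_{i<a}(Z_i-1)\,\mathbb E[\phi_i\psi_i\mid\mathcal X].$$

The second factor of the $i$th term depends only on $(Z_j)_{j<i}$, so the terms are orthogonal. Now use Jensen's inequality, the bound $\phi_i^2\le2e^{-h}\phi_i(1-\phi_i)$, and $\operatorname{Var}\phi_a\le e^{-h}m_a$:

$$\operatorname{Var}F_a\le2e^t\sum_{i<a}\mathbb E[\phi_i^2\psi_i^2]\le4e^{t-h}\operatorname{Var}\phi_a\le4e^{-1.9h}m_a .$$

Consequently,

$$\mathbb E|F_a-m_a|\le2e^{-0.95h}\sqrt{m_a}\le\frac{m_a}4+4e^{-1.9h}. \tag{5}$$

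*Step 3: summation.* Call an arm *ordinary* if $o_a\le e^{-h/5}$. For such an arm, Lemma 3 gives

$$\mathbb E[Z_a1\{s_a\le t\}]\le\frac{\mathbb P_a(s_a\le t)}{0.99}\le\frac{0.01+e^{-h/20}}{0.99}\le\frac14 .$$

Since $F_a$ is independent of $Z_a$, (5) yields

$$\mathbb E\big[F_aZ_a1\{s_a>t\}\big]\ge\tfrac34m_a-\mathbb E|F_a-m_a|\ge\tfrac12m_a-4e^{-1.9h}.$$

At most $e^{h/5}$ arms are not ordinary, and each has $m_a\le e^{-h}$. Substituting in (4),

$$\frac{10T}h\ge\tfrac12\mathbb E|Y|-e^{-0.8h}-4|U|e^{-1.9h}.\qquad\square$$

The third lemma divides the entropy of an arbitrary family of sets into pieces to which Lemma 4 applies.

**Lemma 5.** *Let $\mathcal H$ be a family of $M\ge2$ distinct subsets of $[K]$. If $\sum_{a\in H}s_a\le T$ almost surely for every $H\in\mathcal H$, then*

$$\log M\le CT\,\ell(\min\{K,M\}).$$

*Proof.* Let $k\ge1$ be the size of the largest set in $\mathcal H$. Lemma 3 gives $k\le17T$. We consider only arms in the union of $\mathcal H$, of which there are at most $k\min\{K,M\}$.

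Put $h_j=100(3/2)^j$. Let $J\ge0$ be the least integer with $e^{h_{J+1}}\ge\min\{K,M\}$. Then $J+1\le C\ell(\min\{K,M\})$.

Draw $H$ uniformly from $\mathcal H$ and reveal it in passes $j=J,J-1,\dots,0$. In pass $j$, visit in increasing order the arms not yet asked about. At arm $a$, compute the probability $p$ that $a\in H$ given all answers so far. Ask whether $a\in H$ if $p\le e^{-h_j}$, and skip the arm otherwise. In a final pass, numbered $-1$, ask about every remaining arm.

Let $U_j$ be the set of arms not yet asked about at the start of pass $j$. We claim that

$$\mathbb E|U_j|\le ke^{h_{j+1}},\qquad-1\le j\le J. \tag{6}$$

For $j=J$ this follows from the choice of $J$. For $j<J$, an arm in $U_j$ had conditional probability above $e^{-h_{j+1}}$ at its turn in pass $j+1$. That conditional probability, defined as zero or one if the arm was asked about earlier, has mean $\Pr(a\in H)$. Markov's inequality gives $\Pr(a\in U_j)\le e^{h_{j+1}}\Pr(a\in H)$. Summing over $a$ proves (6).

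For $j\ge0$, let $n_j$ be the expected number of positive answers in pass $j$. Condition on the answers before that pass. For $a\in U_j$, set $y_a=1$ if $a$ is asked about in the pass and belongs to $H$, and set $y_a=0$ otherwise. The earlier $y_i$ determine which questions have been asked and how they were answered. The conditional probability that $y_a=1$ is therefore at most $e^{-h_j}$. Every possible value of $Y$ is contained in a member of $\mathcal H$.

So Lemma 4 applies. Averaging its conclusion over the earlier answers and using (6),

$$h_jn_j\le20T+2h_je^{-0.8h_j}+8kh_je^{-0.4h_j}\le20T+k. \tag{7}$$

The answers determine $H$. By the chain rule, $\log M$ is the expected sum of the conditional entropies of the answers. For any $x>0$, an answer that is positive with probability $p$ has entropy at most

$$p\log(e/p)\le xp+e^{-x}.$$

In pass $j\ge0$, take $x=2h_j$. By (6) and (7), this pass contributes at most

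$$2h_jn_j+e^{-2h_j}\mathbb E|U_j|\le40T+3k .$$

In the final pass, take $x=100$. There are at most $k$ positive answers, so by (6) it contributes at most $101k$. Altogether,

$$\log M\le(J+1)(40T+3k)+101k\le CT\,\ell(\min\{K,M\}).\qquad\square$$

**Completing the proof.** Let $T=\varepsilon^2\beta$ be the rescaled budget, and write $\ell_0=\ell(\min\{K,D\})$. By Lemma 3 and convexity,

$$B/17\le N(\mathbb Es)\le T .$$

For each $w>0$ and each $d$, we have $\sum_{a\in H_d(w)}s_a\le T/w$. Lemma 5 gives

$$\log M(w)\le C\ell_0T/w, \tag{8}$$

which is trivial when $M(w)=1$. Also $M(w)\le D$ for all $w$, and $M(w)=1$ for $w>B$. Splitting the integral at $w_0=B/\log(16D)$,

$$I\le w_0\log D+C\ell_0T\log(B/w_0)\le B+C\kappa^2T .$$

This proves $B+I\le C\kappa^2T$.

Suppose the nonzero entries lie in $[\underline c,\Gamma\underline c]$. Then $M$ is constant on $(0,\underline c]$ and equals one above $\Gamma\underline c$. In this case (8) gives $I\le C\ell_0T(1+\log\Gamma)$.

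Finally, choose $\varepsilon$ to be a sufficiently small universal multiple of $\sqrt{B+I}/\kappa$. Then no policy with budget 1 is $\varepsilon$-reliable, so each has regret above $\varepsilon/100$ at one of the points $\pm\varepsilon e_a$. The vectors of regrets at these $2K$ points form a convex set, because the DM can randomize. Separate this set from the orthant $\{x:x_i\le\varepsilon/100\text{ for all }i\}$. The separating vector is nonnegative. After normalization it is a prior under which every policy has Bayes regret at least $\varepsilon/100$. $\square$

### B.3 Proofs of the corollaries

*Proof of Corollary 1.* For $R>R^*$, rescaling gives a 1-reliable policy with budget $T=(100R)^2$. As above, $w_i\le B\le17T$.

For $i>4$, one of the first $i$ arms in the stated order has $o_a\le1/i$. By Lemma 3, this arm has $\mathbb P_a(s_a>\log(i/4))>0$. Feasibility then forces $w_i\log(i/4)\le T$. Hence $w_i\log(2i)\le CT$ for all $i$, which proves the first inequality. The second follows from Theorem 1 and $B\le\Lambda$.

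For the third, let $Q=\max_iw_i\log(2ri)$. Discard unused resources, and order the rest so that $v_d=\max_ac_{da}$ is nonincreasing. At least $\lceil d/r\rceil$ arms have an entry of size at least $v_d$. Thus $v_d\log(2d)\le Q$.

We have $\mathbb Ee^{y\xi_a}\le e^{2y}$ for $0\le y\le1/2$. Chernoff's bound with parameter $1/(2v_d)$ gives

$$\Pr\Big(\sum_ac_{da}\xi_a>2B+2xQ\Big)\le e^{-xQ/v_d}\le(2d)^{-x}.$$

For $x\ge2$, the sum over $d$ is at most $2^{1-x}$. Integrating over $x$ gives $\Lambda\le2B+CQ$. $\square$

*Proof of Corollary 2.* A design that leaves an arm unsampled has infinite maximal regret, so fix $s$ with positive entries. Implementing the best sample mean has regret at most $2\,\mathbb E\max_a|g_a|/\sqrt{s_a}$.

Conversely, the design is feasible in the system that caps the precision of each arm $a$ at $s_a$. This system has $r=1$, and its Gaussian width is $\mathbb E\max_a|g_a|/\sqrt{s_a}$. By Corollary 1 and Lemma 1, its minimax regret is at least a constant multiple of that width. Minimize over $s$. $\square$

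*Proof of Corollary 3.* By Theorem 1 and scaling, budget $\beta$ gives $V^*\le5G/\sqrt\beta+\beta$. Take $\beta=G^{2/3}$.

Now take a policy whose maximal loss is at most $V$. Stop it, with an arbitrary decision, if its cost reaches $200V$. By Markov's inequality this happens with probability at most $0.005$. With $\varepsilon=200V$, the original policy errs at each $\pm\varepsilon e_a$ with probability at most $0.005$. The stopped policy is thus $\varepsilon$-reliable with budget $200V$. Theorem 2 and Lemma 1 give $G^2\le C\kappa^2V^3$. $\square$

## C A system with regret below its width

This appendix proves Theorem 3.

**Setup.** Let $L$ be a large integer, $n=\lceil e^{L^2}\rceil$ and $h=\log n$. Arms come in *blocks* of size $n$, at depths $0,\dots,L-1$. There is one block at depth 0. Each arm at depth $i<L-1$ is the parent of $L$ blocks at depth $i+1$.

A resource is specified by choosing one arm in the top block and then, recursively, one arm in each child block of every chosen arm. There is one resource for each such choice. It uses $L^i$ arms at depth $i$, each with $c_{da}=L^{-i}/h$. We have

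$$B=L/h\le1/L,\qquad\log K\le2Lh,\qquad\log D\le hL^L .$$

Therefore $\kappa\le C\sqrt L\log L$.

The maximum of $n$ independent exponentials has mean at least $h$. Choosing the largest $\xi_a$ in each block reached, from the top down, shows that $\Lambda\ge L$. Hence $G\ge\sqrt{L/3}$. We will show that $R^*\le C$.

Call a set of arms an *antichain* if none of its members is an ancestor of another.

**Lemma 6.** *If $S$ is a union of $m$ antichains, then $N(\xi1_S)\le2m+8$ with probability at least $1-Le^{-L}$.*

*Proof.* The arms used by one resource form a complete $L$-ary tree. A uniformly random descending path visits a given arm of depth $i$ in this tree with probability $L^{-i}$, and it meets an antichain at most once. So $\sum_{a\in S}c_{da}\le m/h$, and

$$N(\xi1_S)\le2m+N\big((\xi-2h)_+\big).$$

The blocks that a resource reaches at depth $i$ are determined by its choices at smaller depths. There are at most $\exp(2hL^{i-1})$ possibilities. For one of them, let $\Sigma$ be the sum of $(\xi_a-2h)_+$ over all $nL^i$ arms in those blocks. Then

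$$\mathbb Ee^{\Sigma/2}=(1+e^{-2h})^{nL^i}\le\exp(hL^{i-1}).$$

By Markov's inequality and a union bound, all these sums are at most $8hL^{i-1}$, except with probability $\exp(-hL^{i-1})\le e^{-L}$. In that case depth $i$ contributes at most $8/L$ to $\sum_ac_{da}(\xi_a-2h)_+$ for every $d$. Sum over the $L$ depths. $\square$

**Screening.** Fix $\boldsymbol\mu$ and a best arm $a^*$. Give every arm precision $1/B\ge L$, which costs 1. Let $\hat\mu_a$ be the sample means, and let $E=\max_a|\hat\mu_a-\mu_a|$. Gaussian tail bounds give $\mathbb EE^2\le CB\log K\le CL^2$. They also show that, except with probability $CLe^{-L/2}$:

- $E\le L^2$;
- the errors at $a^*$ and at all its ancestors are at most 1.

For each integer $j$, let $S_j$ consist of the arms with $\lfloor\hat\mu_a\rfloor=j$ that have no ancestor with this property. Each $S_j$ is an antichain.

On the event above, $j^*=\lfloor\hat\mu_{a^*}\rfloor$ satisfies $|j^*-\mu^*|\le2$. Moreover, $S_{j^*}$ contains $a^*$ or one of its ancestors, and that arm has mean at least $j^*-1\ge\mu^*-3$.

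**Search.** Start from $\theta=\max_a\hat\mu_a$. Run one round for each power of two $\Delta$, from the least one that is at least $L^2$ down to 16. Each round uses fresh increments of the signals and has two steps.

1. Let $S$ be the union of the $S_j$ with $|j-\theta|\le\Delta+2$. If $S$ is empty, end the search. Otherwise run the index policy on $S$ with $\beta=2000/\Delta$, $b=L$ and $\eta=\beta/(2B)$. Record its lottery $p$.
2. Give each arm $a$ additional precision $Lp_a$. Replace $\theta$ by the sum of the observed increments divided by $L$.

Step 2 costs at most $L/h\le1/L$. It estimates $\bar\mu=\sum_ap_a\mu_a$ with a normal error of variance $1/L$. There are $O(\log L)$ rounds. For large $L$, the whole procedure therefore has budget at most $1+250+1=252$.

We show inductively that $|\theta-\mu^*|\le\Delta$ at the start of each round, outside an event of small probability. This holds initially when $E\le L^2$. If it holds in a given round, then $S$ contains $S_{j^*}$ and is a union of at most $3\Delta$ antichains.

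Apply Lemma 2 to the arms of $S$, conditionally on the past, with $\gamma=\Delta/16$. Except with probability $CLe^{-L/2}$, the following all hold:

- $\zeta\le1$;
- $N(\xi1_S)\le6\Delta+8\le7\Delta$, by Lemma 6;
- the error in step 2 is at most 1.

Since $bB\le1$, inequality (3) then gives

$$0\le\mu^*-\bar\mu\le3+1+\frac\Delta{16}+\frac\Delta{1000}(1+56)\le4+\frac\Delta8 .$$

The new $\theta$ is within $5+\Delta/8\le\Delta/2$ of $\mu^*$, which completes the induction. In the last round $\Delta=16$, so the lottery has regret at most 6. The total probability of failure is at most $CL(\log L)e^{-L/2}$, uniformly in $\boldsymbol\mu$.

**Implementation.** Draw an arm from the last lottery. If its screening mean is below $\max_a\hat\mu_a-2L^2$, or if the search ended early, implement the arm with the largest screening mean instead.

When there is no failure, the search does not end early and $E\le L^2$, so this substitution can only raise the true mean. In every case regret is at most $2L^2+2E$. By the Cauchy–Schwarz inequality, failures contribute $o(1)$ to expected regret as $L\to\infty$.

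For large $L$, the policy thus has maximal regret at most 7 with budget 252. Scaling gives $R^*\le7\sqrt{252}$, and so $G/R^*\ge\sqrt L/C$.

Theorem 1 now implies $\kappa\ge\sqrt L/C$. Hence $\kappa\to\infty$, and $\log\kappa\ge(\log L)/C$ for large $L$. Combining this with $\kappa\le C\sqrt L\log L$,

$$\frac{\kappa}{\log\kappa}\le C\sqrt L\le C\,\frac G{R^*}.\qquad\square$$
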